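# How Many Clients Does Conflict Avoidance Need? A Tight Law for Federated Multi-Objective Learning with Sub-Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Multi-Objective Learning (FMOL) seeks updates that improve all $S$ tasks at once, using noisy gradients from heterogeneous clients. We determine how many clients one such update requires. Let the client gradients be i.i.d. and sub-Gaussian, with a covariance proxy $\Sigma\neq0$ whose eigenvalues are $\nu_1\ge\dots\ge\nu_p$. Let the Pareto-stationarity measure of the current model be at least $\varepsilon$. For all $S,p\ge2$ and $\delta\le1/10$, the minimax number of clients needed to find a common descent direction with probability $1-\delta$ is, up to absolute constants and rounding,

$$\frac1{\varepsilon^{2}}\Big(\nu_1\log\frac S\delta+\|\Sigma\|_F\sqrt{\log\frac S\delta}+\sum_{j\le\min(S,p)}\nu_j\Big).$$

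The lower bound holds for all algorithms. The upper bound is attained by replacing the ridge in the server's quadratic program with a negative, data-dependent term. For two tasks and constant confidence, the standard program needs order $\operatorname{tr}\Sigma/\varepsilon^2$ clients with any nonnegative ridge. Under isotropic noise this is a factor $\sqrt p$ more than necessary. Finally, for fixed $S$ and Gaussian noise that is isotropic across coordinates, we identify a task correction matrix that attains the optimal descent margin, with the exact constant, as $p\to\infty$.

## 1. Introduction

A model shared by several tasks should not improve on one task at the expense of another. **Gradient manipulation** methods enforce this at every update. Given the Jacobian $\mathbf G=[g_1,\dots,g_S]\in\mathbb R^{p\times S}$, the **Multiple-Gradient Descent Algorithm (MGDA)** (Fliege & Svaiter, 2000; Désidéri, 2012) solves

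$$r(\mathbf G):=\min_{\lambda\in\omega}\|\mathbf G\lambda\|,\tag{1}$$

where $\omega$ is the probability simplex. If $r(\mathbf G)>0$, the minimizing vector $d=\mathbf G\lambda$ has positive inner product with every $g_s$. This property is the reason to use MGDA, since Pareto stationarity alone can be reached by optimizing a single task.

In **Federated Multi-Objective Learning**, the server only has an average $\bar Y$ of client reports. The DREAM framework of Zhou, Ou and Shi (2026) aggregates it through the Quadratic Program (QP)

$$\min_{\lambda\in\omega}\ \|\bar Y\mathbf A^\top\lambda\|^2+\rho\|\lambda\|^2,\qquad d=\bar Y\mathbf A^\top\lambda,\tag{2}$$

with a ridge $\rho$ and a **task correction matrix** $\mathbf A$. Those authors observe that client errors which are harmless under fixed weights can turn into ascent after passing through the QP. They also find empirically that off-diagonal entries of $\mathbf A$ can help. This raises two questions. How much of the damage is unavoidable, and how much is caused by the aggregation rule? And which $\mathbf A$ is best?

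**Toy Example.** Let $g_1=e_1+2e_2$ and $g_2=e_1-4e_2$, so that the exact weights are $(2/3,1/3)$. Add independent isotropic Gaussian noise of total variance $100$ to each gradient, in dimension $p=10^8$. Inner products with the true gradients barely change. The diagonal of the Gram matrix, however, grows by about $100$. MGDA then chooses $\lambda_1\approx0.525$ and obtains $\langle g_1,d\rangle\approx-0.69$. The noisy gradients are useless as estimates, yet the correct weights applied to them would have improved both tasks.

We show that conflict avoidance can be much cheaper than gradient estimation, and we determine its cost. There are three contributions.

**A Tight Sample Complexity Law.** For i.i.d. sub-Gaussian reports, $S,p\ge2$ and $\delta\le1/10$, we prove matching upper and lower bounds for every covariance proxy (Corollary 4.5). For isotropic noise and constant confidence, the cost is independent of $p$ for one task and jumps to order $\sqrt p$ for two tasks. It reaches the estimation cost $p$ only when $S$ is of order $p$. Local steps, momentum and control variates cannot circumvent the lower bound.

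**A Rate-Optimal Aggregation Rule.** The rule needs only the averages over two halves of the cohort. It uses neither $\Sigma$ nor a gradient bound. On smooth objectives, with cohorts of the above size at confidence $\delta/T$ for $T$ rounds, it improves every task in every round and has linear speedup (Corollary 4.7). In contrast, (2) with $\mathbf A=\mathbf I$ pays the full estimation cost already for two tasks (Proposition 4.6).

**The Optimal Task Correction Matrix.** For fixed $S$, coordinate-isotropic Gaussian noise and $p\to\infty$, no rule has a better worst-case margin than (2) with $\rho=0$ and an Efron–Morris shrinkage matrix $\mathbf A$ (Theorem 4.8).

## 2. Related Work

The bias of stochastic MGDA has been treated with growing batches (Liu & Vicente, 2024; Chen, 2026; Huang & Chen, 2026), gradient tracking (Fernando et al., 2023) and double sampling (Xiao et al., 2023; Chen et al., 2024). Federated methods include those of Yang et al. (2023), Askin et al. (2025) and Zhao et al. (2026), as well as DREAM. These analyses measure noise by its total variance, which corresponds to $\operatorname{tr}\Sigma$. The usual way to guarantee descent on all tasks is to estimate each gradient to within a fraction of $\varepsilon$, which takes order $\operatorname{tr}\Sigma/\varepsilon^2$ samples. We know of no earlier bound for common descent that resolves the spectrum of $\Sigma$.

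Our Gram estimator is the one used in double sampling. The difference is that we build the direction from the same sample as the weights, which is essential (Remark 4.10).

In statistics, testing whether a mean vanishes is known to be cheaper than estimating it (Baraud, 2002; Ingster & Suslina, 2003), with a rate governed by $\|\Sigma\|_F$ (Blanchard & Fermanian, 2021). Blanchard et al. (2024) use this gap to choose convex combinations of empirical means under squared loss. These are the closest precedents for our upper bound. Our problem asks for a vector satisfying $S$ inequalities. The Frobenius term is absent when $S=1$, and the eigenvalue sum has no counterpart in testing a single mean.

The shrinkage in Theorem 4.8 goes back to Efron and Morris (1972). Arashi and Amintoosi (2026) apply Stein shrinkage to stochastic gradient estimation. Our lower bounds apply standard Bayesian, Assouad and second-moment arguments (Tsybakov, 2009) to new instances.

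## 3. Algorithm Development

Let $f_s(x)=\mathbb E_i f_{s,i}(x)$ be the objective of task $s\in[S]$, averaged over a client population. At the current model $x$, write $g_s=\nabla f_s(x)$. A sampled client sends a *report* $X\in\mathbb R^{p\times S}$ with mean $\mathbf G$. Its deviation from $\mathbf G$ includes both heterogeneity and minibatch noise. A single subscript on a $p\times S$ matrix denotes a column.

**Definition 3.1** (Common Descent). A vector $d$ is a **common descent direction** if $\langle g_s,d\rangle>0$ for all $s$, the update being $x-\eta d$. A **rule** is any randomized map from $n$ reports to $\mathbb R^p$. It **fails** if its output is not a common descent direction.

### The Proposed Algorithm: Split-Cohort MGDA

---

**Algorithm 1** Split-Cohort MGDA

**Input:** initial model $x^0$, even cohort size $n$, tolerance $\varepsilon$, smoothness constant $L$.

For $t=0,1,\dots$:

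1. Collect $n$ fresh reports at $x^t$. Let $Y,Y'$ be the averages of the two halves, and let $\bar Y=(Y+Y')/2$.
2. Set $\hat\Gamma=(Y^\top Y'+Y'^\top Y)/2$, $\ Q(\lambda)=\lambda^\top\hat\Gamma\lambda$, $\ M=\max_{s,j}|\hat\Gamma_{sj}|$ and $\lambda=\mathbf 1/S$.
3. While $Q(\lambda)>\varepsilon^2/2$ and some $s$ has $(\hat\Gamma\lambda)_s<Q(\lambda)/2$, set $\lambda\leftarrow\lambda+\frac{Q(\lambda)}{8M}(e_s-\lambda)$.
4. If $Q(\lambda)\le\varepsilon^2/2$, stop and return $x^t$.
5. Set $d=\bar Y\lambda$ and $x^{t+1}=x^t-\frac{Q(\lambda)}{3L\|d\|^2}\,d$.

---

**Client-Side Reports.** Clients keep no state, and the server needs only two sums of their reports.

**Server-Side Weights and Update.** With $D=(Y-Y')/2$, we have

$$Q(\lambda)=\|\bar Y\lambda\|^2-\|D\lambda\|^2.\tag{3}$$

Thus the ridge of (2) is replaced by a negative term, which cancels the ridge that the noise has already added. Although $Q$ may be non-convex, only an approximate first-order condition is needed. Step 3 is a Frank–Wolfe iteration in the style of Gilbert (1966). It ends after at most $1+32M/\varepsilon^2$ steps (Lemma A.3), each costing $O(S)$ operations. By (3), $d\ne0$ in Step 5.

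## 4. Theoretical Analysis

**Assumption 4.1** (Sub-Gaussian Reports). At each model, the reports are i.i.d. For a fixed nonzero $\Sigma\succeq0$, they satisfy $\mathbb E\exp\langle v,X_s-g_s\rangle\le\exp(v^\top\Sigma v/2)$ for all $v$ and $s$. The columns of one report may be arbitrarily dependent.

**Assumption 4.2** (Smoothness). Each $\nabla f_s$ is $L$-Lipschitz, and $\Delta:=\min_s\,(f_s(x^0)-\inf f_s)<\infty$.

Assumption 4.2 is needed only in Corollary 4.7. Assumption 4.1 also covers full participation by $N$ fixed clients with independent sub-Gaussian gradient noise. A report is then the average of one stochastic Jacobian per client, $\Sigma$ scales as $1/N$, and heterogeneity does not enter.

Throughout, $S,p\ge2$ and $0<\delta\le1/10$ unless stated otherwise. We write $\nu_1\ge\dots\ge\nu_p$ for the eigenvalues of $\Sigma$ and set

$$\ell=\log\frac S\delta,\qquad \operatorname{tr}_S\Sigma=\sum_{j\le\min(S,p)}\nu_j,\qquad \Psi_\delta(\Sigma)=\nu_1\ell+\|\Sigma\|_F\sqrt\ell+\operatorname{tr}_S\Sigma .$$

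### Main Results

**Theorem 4.3** (Upper Bound). *Under Assumption 4.1, let $n\ge2048\,\Psi_\delta(\Sigma)/\varepsilon^2$ be even. With probability at least $1-\delta$, one round of Algorithm 1 has one of the following outcomes.*

- *It stops, and $r(\mathbf G)<\varepsilon$.*
- *It produces $d$ and $Q=Q(\lambda)>\varepsilon^2/2$ with*
$$\min_s\langle g_s,d\rangle\ge Q/3,\qquad\|d\|^2\le5Q+4\operatorname{tr}\Sigma/n.$$

**Theorem 4.4** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Let the reports be i.i.d., with independent columns $X_s\sim\mathcal N(g_s,\Sigma)$. If $1\le n\le c\,\Psi_\delta(\Sigma)/\varepsilon^2$, then every rule, even one that knows $\Sigma$, fails with probability greater than $\delta$ on some $\mathbf G$ with $r(\mathbf G)\ge\varepsilon$.*

This bound applies to complete training procedures. Take $f_{s,i}(x)=\langle X^{(i)}_s,x\rangle+\frac L2\|x\|^2$ and $x^0=0$. One report then reveals all of a client's objectives, so any algorithm that samples at most $n$ clients is a rule. If its output $x\ne0$ satisfies $f_s(x)\le f_s(0)$ for all $s$, then $-x$ is a common descent direction. Below the threshold, therefore, no amount of computation or communication guarantees a Pareto improvement with probability $1-\delta$.

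**Corollary 4.5** (Minimax Law). *Let $n^*$ be the least $n\ge1$ for which some rule fails with probability at most $\delta$ whenever Assumption 4.1 holds and $r(\mathbf G)\ge\varepsilon$. Then*

$$c\,\frac{\Psi_\delta(\Sigma)}{\varepsilon^2}\le n^*\le2048\,\frac{\Psi_\delta(\Sigma)}{\varepsilon^2}+2.$$

This is immediate from the two theorems. Each term of $\Psi_\delta$ comes from a different obstacle:

- $\nu_1\ell$ is the cost of locating one dissenting task.
- $\|\Sigma\|_F\sqrt\ell$ is the cost of balancing tasks that oppose each other along unknown directions.
- $\operatorname{tr}_S\Sigma$ is the cost of improving one task while many others constrain the update.

For $\Sigma=\nu\mathbf I$, the law reads $\frac{\nu}{\varepsilon^2}\big(\ell+\sqrt{p\ell}+\min(S,p)\big)$. By comparison, for one task the rule $d=\bar Y$ succeeds once $n\ge2\nu_1\log(1/\delta)/\varepsilon^2$, by a Chernoff bound. A second task can therefore multiply the cost by $\sqrt p$, so part of the compounded difficulty described by Zhou et al. is unavoidable. The standard QP loses a further factor $\sqrt p$.

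**Proposition 4.6** (Cost of the Standard QP). *There is an absolute constant $c'>0$ such that the following holds in the Gaussian model of Theorem 4.4 with $S=2$. If $1\le n\le c'\operatorname{tr}\Sigma/\varepsilon^2$, then for every $\rho\ge0$, rule (2) with $\mathbf A=\mathbf I$ fails with probability greater than $1/10$ on some $\mathbf G$ with $r(\mathbf G)\ge\varepsilon$.*

For example, let $\nu_j=j^{-a}$ with $1/2<a<1$. The optimal number of clients is then bounded independently of $p$, whereas the standard QP needs order $p^{1-a}/\varepsilon^2$.

**Corollary 4.7** (Monotone Convergence with Linear Speedup). *Under Assumptions 4.1 and 4.2, set*

$$T=1+\Big\lfloor288L\Delta\Big(\frac1{\varepsilon^2}+\frac{\operatorname{tr}\Sigma}{n\varepsilon^4}\Big)\Big\rfloor,$$

*and suppose that $n\ge2048\,\Psi_{\delta/T}(\Sigma)/\varepsilon^2$ is even. With probability at least $1-\delta$, every update of Algorithm 1 decreases every $f_s$, and the algorithm stops within $T$ rounds at a model whose Jacobian satisfies $r(\mathbf G)<\varepsilon$.*

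For $n\le\operatorname{tr}\Sigma/\varepsilon^2$, this is the $O(1/\sqrt{nT})$ rate for $r^2$ that DREAM attains. Here it comes with descent on all tasks and needs neither momentum nor bounded gradients. The total number of reports still has the usual stochastic-gradient order. What is reduced is the number behind each safe update. A method with memory may collect those reports over several rounds, and Theorem 4.4 then bounds their total.

We next ask how large the improvement can be. Define the **margin** $m(\mathbf G,d)=\max\{0,\min_s\langle g_s,d\rangle\}/\|d\|$, with $m(\mathbf G,0)=0$. For the quadratic objectives above, the best common decrease along $-d$ is $m^2/(2L)$.

**Theorem 4.8** (Optimal Task Correction Matrix). *Fix $S$ and two $S\times S$ matrices $C\succ0$ and $\Gamma\succeq0$ with $\min_{\lambda\in\omega}\lambda^\top\Gamma\lambda>0$. Suppose that the rows of $Y-\mathbf G$ and $Y'-\mathbf G$ are all independent with law $\mathcal N(0,2C/p)$, and let $p\to\infty$. Set*

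$$m_*^2=\min_{\lambda\in\omega}\lambda^\top\Gamma(\Gamma+C)^{-1}\Gamma\lambda .$$

*(a) Let $d$ be given by (2) with $\rho=0$ and $\mathbf A=\hat\Gamma(\bar Y^\top\bar Y)^{-1}$. If $\mathbf G^\top\mathbf G\to\Gamma$, then $\mathbf A\to\Gamma(\Gamma+C)^{-1}$ and $m(\mathbf G,d)\to m_*$ in probability.*

*(b) For every sequence of rules based on $(Y,Y')$, even with knowledge of $\Gamma$ and $C$, there are Jacobians with $\mathbf G^\top\mathbf G\to\Gamma$ and $\limsup\mathbb E\,m(\mathbf G,d)\le m_*$.*

In this regime the form (2) loses nothing, provided that $\mathbf A$ may be signed and learned from the data. For $S$ identical tasks with gradient norm $r$ and $C=b\mathbf I$, we get $m_*^2=r^4/(r^2+b/S)$, so the tasks pool their samples perfectly.

For two tasks and $C=b\mathbf I$, the limiting off-diagonal entry of $\mathbf A$ is $b\,\Gamma_{12}/\det(\Gamma+b\mathbf I)$. It is positive for aligned tasks, consistent with the experiments of Zhou et al. It is negative for conflicting tasks, a choice that their nonnegativity assumption on $\mathbf A$ excludes.

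*Remark 4.9* (Second Moments). Suppose that the i.i.d. unbiased reports only satisfy $\operatorname{Cov}(X_s)\preceq\Sigma$. Then Theorem 4.3, without its bound on $\|d\|$, holds for even $n\ge512\,S^{3/2}\|\Sigma\|_F/(\delta\varepsilon^2)$ (Appendix B.3). For fixed $S$ and $\delta$, the law $\|\Sigma\|_F/\varepsilon^2$ therefore needs no tail assumption.

*Remark 4.10* (Reusing the Sample). If $d=\bar Y\lambda$ with $\lambda\in\omega$ independent of $\bar Y$, then no $n$ works for all $\mathbf G$ with $r(\mathbf G)\ge\varepsilon$. In the Gaussian model and the eigenbasis of $\Sigma$, take $g_{1,2}=\varepsilon e_2\pm Be_1$. Success requires $B|d_1|<\varepsilon d_2$. Given $\lambda$, the coordinates $d_1,d_2$ are independent Gaussians, with $\operatorname{Var}d_1\ge\nu_1/(2n)$ and $\mathbb Ed_2^2\le\varepsilon^2+\nu_2/n$. The success probability thus tends to zero as $B\to\infty$.

## 5. Conclusion

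For i.i.d. sub-Gaussian reports, the cost of conflict avoidance is determined by the largest eigenvalue, the Frobenius norm and the top-$S$ eigenvalue sum of the covariance proxy. A small change to the server's QP attains this cost. We have not optimized the constants or run experiments. Extending the exact margin of Theorem 4.8 to growing $S$ and anisotropic noise remains open.

## A. Technical Lemmas

We write $\xi$ for a standard Gaussian scalar or vector, and $\|V\|$ for the operator norm of a matrix. We repeatedly use the Cauchy–Schwarz bound

$$r(\mathbf G)\ge\min_s\langle g_s,w\rangle/\|w\|\qquad\text{for every }w\neq0.\tag{4}$$

**Lemma A.1** (Concentration). *Let $z,z'$ be independent and sub-Gaussian with proxy $V\ne0$. Let $P$ be an orthogonal projector, and let $t>0$. Then*

$$\mathbb P\big(\|Pz\|^2>2\operatorname{tr}(PV)+4\|V\|t\big)\le e^{-t},$$

$$\mathbb P\big(|\langle z,z'\rangle|>2\|V\|_F\sqrt t+4\|V\|t\big)\le2e^{-t}.$$

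*Proof.* We use the Gaussian linearization of Hsu et al. (2012), together with $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. For $u=1/(2\|V\|)$,

$$\mathbb Ee^{u\|Pz\|^2/2}=\mathbb Ee^{\sqrt u\langle P\xi,z\rangle}\le\det(\mathbf I-uPVP)^{-1/2}\le e^{u\operatorname{tr}(PV)}.$$

Markov's inequality gives the first claim. For $u=(\|V\|_F/\sqrt t+2\|V\|)^{-1}$,

$$\mathbb Ee^{\pm u\langle z,z'\rangle}\le\mathbb Ee^{u^2z'^\top Vz'/2}=\mathbb Ee^{u\langle V^{1/2}\xi,z'\rangle}\le\det(\mathbf I-u^2V^2)^{-1/2}\le e^{u^2\|V\|_F^2}\le e^t.$$

Markov's inequality at level $2t/u$ gives the second claim. $\square$

**Lemma A.2** (Gaussian Tail). *For all $a\in\mathbb R$ and $x\ge0$, $\ \mathbb P(|a+\xi|\ge x)\ge\frac12e^{-x^2}$.*

*Proof.* By symmetry and unimodality, the probability is smallest at $a=0$. A change of measure and Cauchy–Schwarz give

$$\tfrac12=\mathbb E\big[\mathbf 1\{\xi\ge x\}e^{x\xi-x^2/2}\big]\le\mathbb P(\xi\ge x)^{1/2}e^{x^2/2}.$$

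Squaring and adding the two tails proves the claim. $\square$

**Lemma A.3** (Termination). *The loop in Step 3 makes at most $1+32M/\varepsilon^2$ steps.*

*Proof.* Inside the loop $0<Q\le M$, so $u=Q/(8M)\in(0,1)$ and $\lambda$ stays in $\omega$. Since $\|e_s-\lambda\|_1\le2$, the new value satisfies

$$Q_+\le Q-2u\big(Q-(\hat\Gamma\lambda)_s\big)+4Mu^2\le Q-\frac{Q^2}{16M}.$$

If $Q_+>0$, this gives $1/Q_+\ge1/Q+1/(16M)$. The loop continues only while $0<1/Q<2/\varepsilon^2$. $\square$

## B. Descent Direction Analysis

### B.1. Proof of Theorem 4.3

Let $Z=Y-\mathbf G$, $Z'=Y'-\mathbf G$ and $\bar Z=(Z+Z')/2$. Let $P$ project onto the column space of $\mathbf G$, and define

$$\alpha=\max_s\|P\bar Z_s\|,\qquad\beta=\max_{s,j}|\langle Z_s,Z'_j\rangle|,\qquad\zeta=\max_s\|\bar Z_s\|.$$

**The Good Event.** The columns of $Z$ and $Z'$ have proxy $2\Sigma/n$, and those of $\bar Z$ have proxy $\Sigma/n$. Since $P$ has rank at most $S$, Ky Fan's maximum principle gives $\operatorname{tr}(P\Sigma)\le\operatorname{tr}_S\Sigma$.

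Apply Lemma A.1 with $t=2\ell$ and write $\Psi=\Psi_\delta(\Sigma)$. Outside an event of probability at most $(2S+2S^2)\delta^2/S^2\le\delta$,

$$\alpha^2\le\frac{8\Psi}n\le\frac{\varepsilon^2}{256},\qquad\beta\le\frac{16\Psi}n\le\frac{\varepsilon^2}{128},\qquad\zeta^2\le\frac{2\operatorname{tr}\Sigma}n+\frac{\varepsilon^2}{256}.\tag{5}$$

The rest of the proof is deterministic given (5).

**Uniform Error Bounds.** With $U=(Z^\top Z'+Z'^\top Z)/2$, expanding $\hat\Gamma$ gives

$$\hat\Gamma=\mathbf G^\top\mathbf G+\mathbf G^\top\bar Z+\bar Z^\top\mathbf G+U=\mathbf G^\top\bar Y+\bar Z^\top\mathbf G+U.$$

The term $\mathbf G^\top\bar Z$ grows with the gradient norms. It is also part of the true inner products $\mathbf G^\top\bar Y$, so it causes no error in estimating them.

For any $\lambda\in\omega$, put $H=\max(\|\mathbf G\lambda\|,\varepsilon)$. We have $|\langle\bar Z_s,\mathbf G\lambda\rangle|\le\alpha\|\mathbf G\lambda\|$ and $|U_{sj}|\le\beta$. Hence

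$$\big|Q(\lambda)-\|\mathbf G\lambda\|^2\big|\le2\alpha H+\beta\le H^2/7,\tag{6}$$

$$\big|(\hat\Gamma\lambda)_s-\langle g_s,\bar Y\lambda\rangle\big|\le\alpha H+\beta\le H^2/14.\tag{7}$$

These bounds hold simultaneously for all $\lambda\in\omega$, and in particular for the output of Step 3.

**The Two Outcomes.** If $\|\mathbf G\lambda\|\ge\varepsilon$, then (6) gives $Q\ge6H^2/7>\varepsilon^2/2$. So the algorithm can stop only if $r(\mathbf G)\le\|\mathbf G\lambda\|<\varepsilon$.

Suppose that it does not stop. Then $H^2\le2Q$: either the preceding bound applies, or $H^2=\varepsilon^2<2Q$. Also $(\hat\Gamma\lambda)_s\ge Q/2$ for all $s$. By (7),

$$\langle g_s,d\rangle\ge Q/2-Q/7\ge Q/3.$$

Finally, $\|d\|^2\le2H^2+2\zeta^2\le5Q+4\operatorname{tr}\Sigma/n$. $\square$

### B.2. Proof of Corollary 4.7

Apply Theorem 4.3 with confidence parameter $\delta/T$ in each of the first $T$ rounds, conditionally on the past. With probability at least $1-\delta$, all its conclusions hold.

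By smoothness, an update with $\eta=Q/(3L\|d\|^2)$ decreases every $f_s$ by at least

$$\frac{\eta Q}3-\frac{L\eta^2\|d\|^2}2=\frac{Q^2}{18L\|d\|^2}\ge\frac{\varepsilon^4}{288L(\varepsilon^2+\operatorname{tr}\Sigma/n)}.$$

The last step uses $Q>\varepsilon^2/2$ and the fact that $Q^2/(5Q+4\operatorname{tr}\Sigma/n)$ increases in $Q$. Making $T$ updates would lower every objective by more than $\Delta$, which is impossible. So the algorithm stops within $T$ rounds, and then $r(\mathbf G)<\varepsilon$. $\square$

### B.3. Proof of Remark 4.9

Only the bounds on $\alpha$ and $\beta$ in (5) are needed. We have $\mathbb E\|P\bar Z_s\|^2\le\operatorname{tr}_S\Sigma/n\le\sqrt S\|\Sigma\|_F/n$. By independence of the halves, $\mathbb E\langle Z_s,Z'_j\rangle^2\le4\|\Sigma\|_F^2/n^2$. Markov's inequality and a union bound give a failure probability of at most

$$\frac{256\,S^{3/2}\|\Sigma\|_F}{n\varepsilon^2}+\Big(\frac{256\,S\|\Sigma\|_F}{n\varepsilon^2}\Big)^2\le\delta.\qquad\square$$

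## C. Proof of the Lower Bound

By sufficiency, we may assume that the rule sees only the independent sample means $\bar Y_s\sim\mathcal N(g_s,V)$, where $V=\Sigma/n$. We work in the eigenbasis, so that $V=\operatorname{diag}(v_1,\dots,v_p)$ with $v_j=\nu_j/n$.

Call $\tau>0$ **hard** if every rule fails with probability greater than $\delta$ on some $\mathbf G$ with $r(\mathbf G)^2\ge\tau$. Any positive number below a hard number is hard. We show that a constant multiple of each term of $\Psi_\delta(V)$ is hard.

### C.1. Locating a Dissenting Task

**Lemma C.1.** *The number $v_1\ell/768$ is hard.*

*Proof.* Put $h^2=v_1\ell/384$. Split the tasks into groups $I_+$ and $I_-$, each of size at least $S/3$. Under the reference law $\mathbb P_0$, let $g_s=h(3e_1\pm2e_p)$ for $s\in I_\pm$. Under $\mathbb P_s$, change the first coordinate of $g_s$ alone to $-h$.

For $s\in I_\pm$, (4) with $w=e_1\pm e_p$ gives $r^2\ge h^2/2$ under $\mathbb P_s$. If $s\in I_+$, success requires $-d_1+2d_p>0$ and $3d_1-2d_p>0$, hence $d_p>0$. If $s\in I_-$, it likewise requires $d_p<0$.

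One of the events $\{d_p\le0\}$ and $\{d_p\ge0\}$ has $\mathbb P_0$-probability at least $1/2$. The two cases are symmetric, so assume it is $E=\{d_p\le0\}$. Then $E$ implies failure under every $\mathbb P_s$ with $s\in I_+$.

Under $\mathbb P_0$, the likelihood ratios $\Lambda_s=d\mathbb P_s/d\mathbb P_0$ are independent with mean one. They satisfy $\mathbb E_0\Lambda_s^2=\mathbb E_0\Lambda_s^{-1}=e^\theta$, where $\theta=16h^2/v_1=\ell/24$.

If $S\ge1/\delta$, then $e^\theta-1\le S^{1/12}-1\le S/12$. The total variation distance from the mixture of the $\mathbb P_s$, $s\in I_+$, to $\mathbb P_0$ is at most half the standard deviation of the averaged likelihood ratio. Hence

$$\frac1{|I_+|}\sum_{s\in I_+}\mathbb P_s(E)\ge\frac12-\frac12\sqrt{\frac{e^\theta-1}{|I_+|}}\ge\frac14>\delta.$$

If $S<1/\delta$, then $e^{-\theta}\ge\delta^{1/12}$. Cauchy–Schwarz gives $\mathbb P_0(E)^2\le\mathbb P_s(E)\,\mathbb E_0\Lambda_s^{-1}$. Therefore $\mathbb P_s(E)\ge\delta^{1/12}/4>\delta$. $\square$

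### C.2. An Opposing-Task Construction

Write vectors of $\mathbb R^p$ as pairs in $\mathbb R^{p-1}\times\mathbb R$, and write the output as $d=(u,d_p)$. Given $y,c_1,\dots,c_J\in\mathbb R^{p-1}$ with $\|y\|=B>0$ and $3\le2J+1\le S$, define

$$g_1=(y,-B),\qquad g_{2j}=(c_j,B),\qquad g_{2j+1}=(-c_j,B)\quad(j\le J).\tag{8}$$

All remaining gradients equal $(0,B)$. For $S=2$, we instead take $J=1$ and $g_{1,2}=(y\pm c_1,0)$.

**Lemma C.2.** *In both cases:*

*(a) success implies $|\langle c_j,u\rangle|<\langle y,u\rangle$ for all $j$;*

*(b) if $|\langle c_j,y\rangle|\le B^2/2$ for all $j$, then $r(\mathbf G)\ge B/5$.*

*Proof.* For (8), adding $\langle g_1,d\rangle>0$ to the inequalities for tasks $2j$ and $2j+1$ gives (a). For (b), the vector $w=(y/B,3/4)$ has norm $5/4$ and satisfies $\langle g_s,w\rangle\ge B/4$ for all $s$, so (4) applies.

For $S=2$, (a) is the definition of success, and (b) follows from (4) with $w=(y/B,0)$. $\square$

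### C.3. Many Constraints

**Lemma C.3.** *If $S\ge3$, then $\operatorname{tr}_SV/6400$ is hard.*

*Proof.* Let $J=\min\{\lfloor(S-1)/2\rfloor,\,p-1,\,\operatorname{rank}V\}$ and $W=\sum_{j\le J}v_j$. Since $J\ge\frac14\min\{S,p,\operatorname{rank}V\}$, we have $W\ge\operatorname{tr}_SV/4$.

Draw independent uniform signs $\sigma_j$, and use (8) with

$$y=\sum_{j\le J}\frac{\sigma_j\sqrt{v_j}}8e_j,\qquad B=\frac{\sqrt W}8,\qquad c_j=a_je_j,\qquad a_j=\frac{B^2}{2|y_j|}.$$

Only $y$ depends on the signs. Lemma C.2(b) gives $r^2\ge W/1600$ for every choice of signs.

Put $\mu=\max_{j\le J}a_j|u_j|$ and $t_j=a_ju_j/\mu\in[-1,1]$, with $t_j=0$ if $\mu=0$. By Lemma C.2(a), success requires $\langle y,u\rangle>\mu$, which forces $\mu>0$. Dividing by $2\mu$, success requires

$$R:=\sum_{j\le J}\frac{v_j}W\,\sigma_jt_j>\frac12 .$$

The sign $\sigma_j$ affects only one observed coordinate. Hence $\mathbb E[\sigma_jt_j]$ is at most the total variation distance between $\mathcal N(1/8,1)$ and $\mathcal N(-1/8,1)$, which is at most $1/8$.

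Since $R+1\ge0$, Markov's inequality gives $\mathbb P(R>1/2)\le(9/8)/(3/2)=3/4$. For some choice of signs, the rule therefore fails with probability at least $1/4$. $\square$

### C.4. Balancing Along Unknown Directions

Let $V'=\operatorname{diag}(v_1,\dots,v_{p-1})$ and $\phi=\|V'\|_F$. Note that $\phi\ge\|V\|_F/\sqrt2$.

**Lemma C.4.** *Set $B^2=\phi\sqrt\ell/12$. If $B^2\ge16v_1\ell$, then $B^2/25$ is hard.*

*Proof.* **The Prior.** Let $J=\max\{1,\lfloor(S-1)/2\rfloor\}$. Set $y_k=\sigma_kBv_k/\phi$ for $k\le p-1$, with independent uniform signs $\sigma_k$, so that $\|y\|=B$. Independently, draw $c_1,\dots,c_J$ i.i.d. from $\mathcal N(0,V')$. Use the construction of Section C.2.

Let $\mathcal G$ be the event that $|\langle c_j,y\rangle|\le B^2/2$ for all $j$. On $\mathcal G$ we have $r^2\ge B^2/25$. Since $2J\le S$,

$$\mathbb P(\mathcal G^c)\le2Je^{-B^2/(8v_1)}\le Se^{-2\ell}\le\delta/20.\tag{9}$$

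**The Posterior.** The observations can be simulated from

$$\tilde y=y+\mathcal N(0,V'/2),\qquad\tilde c_j=c_j+\mathcal N(0,V'/2),$$

with independent noises. For $S=2$, these are the half-sum and half-difference of the two sample means. For $S\ge3$, $\tilde c_j$ is the half-difference within pair $j$, the half-sum is pure noise, and task 1 is obtained by adding further noise to $\tilde y$. In both cases the last coordinates and the remaining tasks have known laws.

We may therefore take $u$ to be a function of $\mathcal D=(\tilde y,\tilde c_1,\dots,\tilde c_J,\text{an independent seed})$. Given $\mathcal D$, the coordinates $y_k$ and the vectors $c_j$ are all independent, and $c_j\sim\mathcal N(2\tilde c_j/3,V'/3)$.

**The Available Gain Is Small.** Let $\|u\|_{V'}^2=u^\top V'u$ and $t=\langle y,u\rangle/\|u\|_{V'}$. If $\|u\|_{V'}=0$, then $\langle y,u\rangle=0$ and the rule fails; we set $t=0$ in that case. Below, $k$ ranges over the indices with $v_k>0$.

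Put $\hat y_k=\mathbb E[y_k\mid\mathcal D]=|y_k|\tanh(2|y_k|\tilde y_k/v_k)$ and $q_k=2y_k^2/v_k$. The quantities $|y_k|$ and $q_k$ are deterministic. Since $\tanh$ is odd and 1-Lipschitz,

$$\mathbb E\hat y_k^2=\mathbb E[y_k\hat y_k]=y_k^2\,\mathbb E\tanh(q_k+\sqrt{q_k}\,\xi)\le y_k^2q_k=2B^4v_k^3/\phi^4 .$$

Conditional independence and Cauchy–Schwarz give

$$\mathbb E[\langle y,u\rangle^2\mid\mathcal D]\le\langle\hat y,u\rangle^2+\sum_ky_k^2u_k^2\le\|u\|_{V'}^2\Big(\sum_k\frac{\hat y_k^2}{v_k}+\frac{B^2v_1}{\phi^2}\Big).$$

As $v_1\le B^2$, we obtain $\mathbb Et^2\le3B^4/\phi^2=\ell/48$. Hence $t^2\le\ell/12$ with probability at least $3/4$.

**Some Pair Is Unbalanced.** Condition on $(\mathcal D,y)$ with $t^2\le\ell/12$ and $\|u\|_{V'}>0$. The variables $\langle c_j,u\rangle/\|u\|_{V'}$ are independent Gaussians of variance $1/3$. By Lemma A.2, each violates the condition in Lemma C.2(a) with probability at least

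$$\tfrac12e^{-3t^2}\ge\pi_0:=\tfrac12(\delta/S)^{1/4}.$$

We have $J\ge\max\{1,S/4\}\ge(S/4)^{1/4}$ and $\delta\le1/10$. Therefore $J\pi_0\ge\delta^{1/4}/(2\sqrt2)\ge1.8\,\delta$. The conditional failure probability is at least

$$1-(1-\pi_0)^J\ge\frac{J\pi_0}{1+J\pi_0}\ge1.5\,\delta .$$

By (9), the probability that $\mathcal G$ holds and the rule fails is at least $\frac34\cdot1.5\,\delta-\delta/20>\delta$. So the rule fails with probability greater than $\delta$ on some fixed instance in $\mathcal G$. $\square$

### C.5. Proof of Theorem 4.4

Lemma C.1 covers the term $v_1\ell$.

Lemma C.3 covers $\operatorname{tr}_SV$ when $S\ge3$. When $S=2$, we have $\operatorname{tr}_SV\le2v_1\le v_1\ell$, so Lemma C.1 covers it.

Lemma C.4 covers $\|V\|_F\sqrt\ell$ when its hypothesis holds. Otherwise $\|V\|_F\sqrt\ell\le192\sqrt2\,v_1\ell$, so Lemma C.1 covers it.

The largest of the three terms is at least a third of their sum. Hence $c\,\Psi_\delta(V)=c\,\Psi_\delta(\Sigma)/n$ is hard for an absolute constant $c>0$. If $n\le c\,\Psi_\delta(\Sigma)/\varepsilon^2$, then $\varepsilon^2$ is hard. $\square$

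## D. Proof of Proposition 4.6

Let $V=\Sigma/n$ and $h^2=\operatorname{tr}V/100$. Take $g_1=h(e_1+2e_2)$ and $g_2=h(e_1-4e_2)$. By (4) with $w=e_1$, we have $r\ge h$.

Writing $\lambda=(\frac12+a,\frac12-a)$, the minimizer of (2) is

$$a=\frac{\|\bar Y_2\|^2-\|\bar Y_1\|^2}{2(\|\bar Y_1-\bar Y_2\|^2+2\rho)},$$

clipped to $[-\frac12,\frac12]$. Consider the four variables

$$\|\bar Y_1-\bar Y_2\|^2,\qquad\|\bar Y_2\|^2-\|\bar Y_1\|^2,\qquad\langle g_1,\bar Z_1\rangle,\qquad\langle g_1,\bar Z_2\rangle .$$

Their means are $236h^2$, $12h^2$, $0$ and $0$. For $z\sim\mathcal N(0,V)$ we have $\operatorname{Var}\|g+z\|^2=2\|V\|_F^2+4g^\top Vg$. So all four variances are at most an absolute constant times $\|V\|_F^2+h^2\|V\|_F$.

By Chebyshev's inequality, there is an absolute constant $c_0>0$ such that, if $\|V\|_F\le c_0h^2$, all four variables lie within $h^2/2$ of their means with probability at least $1/2$. On that event $0\le a\le1/30$, and

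$$\langle g_1,d\rangle=h^2(12a-1)+\langle g_1,\bar Z\lambda\rangle\le-0.6h^2+0.5h^2<0.$$

This proves the claim in that case for $n\le\operatorname{tr}\Sigma/(100\varepsilon^2)$.

If instead $\|V\|_F>c_0h^2$, then $\Psi_{1/10}(\Sigma)\ge c_0\operatorname{tr}\Sigma/100$, and Theorem 4.4 with $\delta=1/10$ applies. We may take $c'=\min(1,cc_0)/100$. $\square$

## E. Proof of Theorem 4.8

The matrices $\bar Z=\bar Y-\mathbf G$ and $D=(Y-Y')/2$ are independent, and each has i.i.d. $\mathcal N(0,C/p)$ rows.

**Achievability.** The entries of $\bar Z^\top\bar Z-C$, $D^\top D-C$ and $\mathbf G^\top\bar Z$ have mean zero and variance $O(1/p)$. Hence, in probability,

$$\bar Y^\top\bar Y\to\Gamma+C,\qquad\hat\Gamma=\bar Y^\top\bar Y-D^\top D\to\Gamma,\qquad\mathbf G^\top\bar Y\to\Gamma .$$

It follows that $\mathbf A\to\Gamma(\Gamma+C)^{-1}$. With $\hat{\mathbf G}=\bar Y\mathbf A^\top$, both $\hat{\mathbf G}^\top\hat{\mathbf G}$ and $\mathbf G^\top\hat{\mathbf G}$ converge in probability to $\Gamma(\Gamma+C)^{-1}\Gamma$.

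The direction $d=\hat{\mathbf G}\lambda$ is the minimum-norm point of the convex hull of the columns of $\hat{\mathbf G}$. Thus $\|d\|^2\to m_*^2$, and the optimality conditions give $\min_s(\hat{\mathbf G}^\top d)_s=\|d\|^2$. Since the two matrix limits agree and $\lambda\in\omega$,

$$\min_s\langle g_s,d\rangle=\|d\|^2+o_{\mathbb P}(1).$$

Finally, $m_*>0$, because $\Gamma\lambda\ne0$ on the compact set $\omega$. Dividing by $\|d\|$ proves (a).

**Converse.** Draw the rows of $\mathbf G$ i.i.d. from $\mathcal N(0,\Gamma/p)$. Gaussian conditioning gives

$$\mathbf G=\bar Y(\Gamma+C)^{-1}\Gamma+R.$$

Here $R$ is independent of $(Y,Y')$ and has i.i.d. centered rows with covariance at most $\Gamma/p$.

Let $\lambda_*$ attain $m_*$. Let $w=d/\|d\|$, with $w=0$ if $d=0$. Then

$$m(\mathbf G,d)\le|\langle\mathbf G\lambda_*,w\rangle|\le\|\bar Y(\Gamma+C)^{-1}\Gamma\lambda_*\|+|\langle R\lambda_*,w\rangle| .$$

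Under the prior, $\mathbb E\,\bar Y^\top\bar Y=\Gamma+C$, so the first term has second moment exactly $m_*^2$. The second term has second moment at most $\|\Gamma\|/p$. Therefore $\mathbb E\,m\le m_*+\sqrt{\|\Gamma\|/p}$.

The event $\mathcal E=\{\|\mathbf G^\top\mathbf G-\Gamma\|_F\le p^{-1/4}\}$ has probability tending to one, by Chebyshev's inequality. Since $m\ge0$, some fixed $\mathbf G\in\mathcal E$ has expected margin at most $(m_*+\sqrt{\|\Gamma\|/p})/\mathbb P(\mathcal E)$. Letting $p\to\infty$ proves (b). $\square$
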